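\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\IAT}{\operatorname{IAT}}
\newcommand{\Ga}{\operatorname{Ga}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Sharp Limits on Accelerating One Block of a Gibbs Sampler, with Application to Robust Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In their sampler for a Student-$t$ factor model, Lee and Lee put a No-U-Turn step in place of a tractable conditional draw, and leave its tuning open. We find the largest gain in asymptotic variance that a replacement of this kind can bring. Consider a systematic scan made of one update of a block and $m$ further reversible, positive semidefinite steps, such as exact Gibbs draws. For functions of the variables outside the block, replacing the exact draw of the block by any invariant kernel, reversible or not, divides the asymptotic variance by at most $\csc^2\{\pi/(2m+2)\}$. If the original update is only within $\rho<1$ of the exact draw in operator norm, the factor is $\csc^2\omega$, where $\omega$ is the least positive root of $\tan(m\omega)\tan\omega=(1-\rho)/(1+\rho)$. Explicit examples show that the factor is best possible for every $m$ and $\rho$. For the factor model with a fixed number $k$ of factors, and for functions of the loadings and error variances, it follows that no update of the latent variables improves on the plain Gibbs sampler by more than a factor depending only on $k$. If $n$ observations of dimension $p$ are drawn from the prior predictive distribution, then with high probability an autocorrelation time of order at least $\min(n,p)$ survives every such update.
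\end{abstract}

\section{Introduction}
\label{sec:1}

Bayesian factor models are usually fitted by Gibbs sampling, since almost all of their full conditionals are standard distributions. When the chain is slow, a natural response is to keep the sweep and use a more elaborate kernel for the step that seems responsible. \citet{lee} do this for their Student-$t$ version of the infinite factor model of \citet{bd}. They collapse the mixing weights and move the latent factors with the No-U-Turn sampler of \citet{hg}. The conditional distribution of the factors is a multivariate $t$ and can be sampled directly, so this step is meant to outperform an exact draw. They propose tuning its step size as a way to improve their method. We ask how much can be gained by any tuning, or by any other kernel in that position.

An exact draw can be outperformed. \citet{liu96} improved the random-scan Gibbs sampler on finite spaces by discouraging self-transitions. For Gaussian targets, overrelaxing every coordinate \citep{adler} can make the asymptotic variance of linear functions arbitrarily small \citep{gh}. A recent method accelerates the sampler by adding momentum to the coordinate updates \citep{ag}. Thus there is no general limit on the gain when all steps are changed.

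Limits are known when the whole chain is reversible. For two-block data augmentation \citep{alv} and for random scans \citep{qjw}, a reversible replacement at most doubles the Dirichlet form, and one within distance $\rho$ of the exact draw retains a fraction $1-\rho$ of it. \citet{arz} compare conductances for random scans, and \citet{mdo} order asymptotic variances for two alternating reversible kernels. For systematic scans with many blocks, \citet{gm} and \citet{kwon} compare the spectral gap with that of a random scan of the same updates. \citet{mh} show that the existence of a gap passes to blocked and collapsed samplers. We know of no earlier sharp bound on the effect of one unrestricted update in a systematic scan of three or more steps.

This paper gives such a bound. It holds separately for each function of the variables outside the replaced block. The other steps must be reversible and positive semidefinite, but nothing is assumed about the target, and the new kernel need only be invariant. If the exact draw is accompanied by $m=1,2,3,\ldots$ other steps, the largest possible gains in asymptotic variance are
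\[
2,\quad 4,\quad 4+2\sqrt2,\quad\ldots,\quad \csc^2\frac{\pi}{2m+2},\quad\ldots
\]
We also find the exact constant when the original update is inexact. This lets us bound the combined effect of both modifications made by Lee and Lee. The quadratic growth in $m$ cannot be seen with linear functions and a Gaussian target, for which we show that the answer is $m+1$.

Sect.~\ref{sec:2} recalls the factor model and its sampler. Sect.~\ref{sec:3} states the general bound, and Sect.~\ref{sec:4} gives the examples which show that it is sharp. Sect.~\ref{sec:5} applies the bound to the factor model, and Sect.~\ref{sec:6} discusses its scope. The proofs are in the Appendix.

\section{Robust Sparse Bayesian Infinite Factor Models}
\label{sec:2}

With $k$ factors and fixed degrees of freedom $\nu>2$, the model of \citet{lee} for $\mathbf y_1,\ldots,\mathbf y_n\in\R^p$ is
\[
\mathbf y_i\mid\Lambda,\Sigma,\eta_i,\gamma_i\sim\mathcal N_p(\Lambda\eta_i,\Sigma/\gamma_i),\quad
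\eta_i\mid\gamma_i\sim\mathcal N_k(0,I/\gamma_i),\quad
\gamma_i\sim\Ga(\tfrac\nu2,\tfrac\nu2).
\]
Here $\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_p^2)$, and $\mathbf y_i$ is multivariate $t$ with scatter matrix $\Omega=\Lambda\Lambda^T+\Sigma$. The prior is
\begin{gather*}
\lambda_{jh}\sim\mathcal N(0,\phi_{jh}^{-1}\tau_h^{-1}),\quad
\phi_{jh}\sim\Ga(\tfrac\kappa2,\tfrac\kappa2),\quad
\tau_h=\delta_1\cdots\delta_h,\\
\delta_1\sim\Ga(a_1,1),\quad \delta_h\sim\Ga(a_2,1)\ \ (h\ge2),\quad
\sigma_j^{-2}\sim\Ga(a_\sigma,b_\sigma).
\end{gather*}
The components of $a=(a_1,a_2)$ are independent $\Ga(2,1)$ variables restricted to $a_1>2$ and $a_2>3$. One iteration of the sampler is as follows.
\begin{enumerate}
\item Draw $\Lambda$ from its full conditional.
\item Draw $\Sigma$ from its full conditional.
\item Move $\eta$ by a No-U-Turn step targeting its law given $(\Lambda,\Sigma,\mathbf y)$.
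\item Draw $\gamma$ from its full conditional.
\item Draw $\phi$ from its full conditional.
\item Draw $\delta_1,\ldots,\delta_k$ in turn from their full conditionals.
\item Update $a$ by Gaussian random-walk Metropolis.
\end{enumerate}
Each step is understood to use the conditional distribution implied by the model above. In Step 7 we take the proposal variances to be fixed and reject proposals that violate the constraints. Lee and Lee also adapt $k$, but their adaptation probabilities are summable, so $k$ changes only finitely often. We study the chain with $k$ fixed.

\section{Sharp Limits on Accelerating One Block}
\label{sec:3}

\subsection{Setting}

Let $\pi$ be a distribution on a product of standard Borel spaces, and single out a set of coordinates, called \emph{the block}. Kernels that preserve $\pi$ act as contractions on $L^2(\pi)$. The exact draw of the block acts as the orthogonal projection $P$ onto the functions of the remaining coordinates.

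Let $\mathcal K$ be the set of all Markov kernels that preserve $\pi$ and change only the block. Every $K\in\mathcal K$ satisfies
\begin{equation}
KP=PK=P. \label{eq:KP}
\end{equation}
The set $\mathcal K$ contains overrelaxation, non-reversible kernels, and invariant Hamiltonian steps whose tuning depends on the remaining coordinates. An independent momentum variable that is kept between iterations can be counted as part of the block.

We call a kernel $W$ \emph{positive} if it is $\pi$-reversible and $\ip{u}{Wu}\ge0$ for all $u$. Exact conditional draws are positive, and so are Gaussian random-walk Metropolis steps \citep{bax}. A product of commuting positive kernels is positive.

For a stationary chain $(X_t)$ with kernel $T$ and for $f\in L^2(\pi)$, put
\[
v_\beta(f,T)=\sum_{t\in\mathbb Z}\beta^{|t|}\Cov\{f(X_0),f(X_t)\},\qquad
v(f,T)=\liminf_{\beta\uparrow1}v_\beta(f,T).
\]
Ces\`aro summability implies Abel summability. Hence $v(f,T)$ is the usual asymptotic variance $\lim_N N^{-1}\Var\sum_{t\le N}f(X_t)$ whenever that limit exists. The integrated autocorrelation time is $\IAT(f,T)=v(f,T)/\Var_\pi f$.

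\subsection{Theoretical Properties}

For $m\ge1$ and $0\le\rho<1$, let $\omega$ be the unique solution in $(0,\pi/(2m+2)]$ of
\begin{equation}
\tan(m\omega)\tan\omega=\frac{1-\rho}{1+\rho},
\qquad\text{and put}\quad C(m,\rho)=\csc^2\omega. \label{eq:omega}
\end{equation}
In particular,
\[
C(m,0)=\csc^2\frac{\pi}{2m+2},\qquad
C(1,\rho)=\frac2{1-\rho},\qquad
C(2,\rho)=\frac4{1-\rho},
\]
and $C(m,\rho)\sim2m/(1-\rho)$ as $\rho\uparrow1$.

\begin{theorem}
\label{thm:bound}
Let $W_1,\ldots,W_m$ be positive kernels, let $K_0\in\mathcal K$ satisfy $\|K_0-P\|\le\rho<1$, and put $T_0=K_0W_1\cdots W_m$. Let $T=KW_1\cdots W_m$ with any $K\in\mathcal K$. Then every $f\in L^2(\pi)$ that does not depend on the block satisfies
\[
v(f,T_0)+\Var_\pi f\ \le\ C(m,\rho)\,v(f,T).
\]
The same holds if $T$ is any finite product in which each of the $m$ steps $W_i$ is used at most once and all other factors belong to $\mathcal K$.
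\end{theorem}

The case $\rho=0$ compares an arbitrary update with the exact draw. The last sentence shows that the bound cannot be evaded by reordering the sweep or by visiting the block many times. The $W_i$ need not be coordinate updates, and they may move the block too. Several consecutive steps can be replaced at once by merging their blocks and taking $K_0$ to be their product.

The value $C(1,\rho)=2/(1-\rho)$ agrees with the Dirichlet form comparisons of \citet{alv} and \citet{qjw} for reversible chains. In our setting neither $T_0$ nor $T$ need be reversible, so such comparisons do not order their variances. The proof instead builds a test function from the resolvent of $T_0$ and uses it in a variational lower bound that is common to all $T$. It draws on three known ideas: the resolvent method of \citet{kv}, the telescoping of squared norms along a sweep (as in \citealp{gm}), and discrete Wirtinger inequalities \citep{ftt}.

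\section{Extremal Examples}
\label{sec:4}

Let $\pi$ be uniform on the open unit ball $\mathbb B\subset\R^{m+1}$. Write a point as $\xi=(\xi_0,\xi')$, take $\xi'\in\R^m$ as the block, and let $f(\xi)=\xi_0$. Given $s\in\R^m\setminus\{0\}$ and a basis $b_1,\ldots,b_m$ of $\R^m$, define
\begin{equation}
d_i=(s_i,b_i),\qquad c_i=\frac{s_i}{|s|^2}\quad(1\le i\le m),\qquad
d_0=\Big(0,\sum_{i=1}^mc_ib_i\Big). \label{eq:dirs}
\end{equation}
Let $W_i$ draw a uniform point on the chord through $\xi$ parallel to $d_i$. Let $K_0=\rho I+(1-\rho)P$, and let $K$ reflect $\xi$ in the hyperplane $d_0^\perp$.

The gain from using $K$ in place of $K_0$ approaches $C(m,\rho)$ when the $s_i$ are small and proportional to $\cos\{(2i-m-1)\omega\}$, and the $b_i$ are nearly equal. In this limit the $W_i$ reduce to projections onto nearby lines in a plane, a configuration also used by \citet{rr} and \citet{gm}. Lifting the example to a torus then makes every step an update of a separate block of coordinates.

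\begin{theorem}
\label{thm:sharp}
Let $m\ge1$, $0\le\rho<1$ and $C'<C(m,\rho)$. There are a distribution $\pi$ of $m+1$ disjoint blocks $w_0,\ldots,w_m$, a bounded function $f$ that does not depend on $w_0$, and a $\pi$-reversible update $K$ of $w_0$ with the following property. Let $P,W_1,\ldots,W_m$ be the exact draws of $w_0,w_1,\ldots,w_m$, and let $K_0=\rho I+(1-\rho)P$. Then $T_0=K_0W_1\cdots W_m$ and $T=KW_1\cdots W_m$ are ergodic, and
\[
C'\,v(f,T)<v(f,T_0)<\infty .
\]
\end{theorem}

Positivity of the other steps cannot be dropped from Theorem~\ref{thm:bound}. If each $W_i$ in the ball example is replaced by the reflection in $d_i^\perp$, then $T$ acts on linear functions as an isometry with no fixed vector, and $v(f,T)=0$. This is the classical effect of overrelaxing every coordinate.

The Gaussian setting, in which overrelaxation is usually studied, has a smaller constant.

\begin{theorem}
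\label{thm:gauss}
Let $\pi$ be a nondegenerate Gaussian distribution whose coordinates are partitioned into $m+1$ blocks, with exact draws $P,W_1,\ldots,W_m$. For every $K\in\mathcal K$ and every linear $f$ with $Pf=f$,
\[
v(f,PW_1\cdots W_m)+\Var_\pi f\le(m+1)\,v(f,KW_1\cdots W_m).
\]
The constant $m+1$ is best possible.
\end{theorem}

\section{Application: The Student-$t$ Factor Model}
\label{sec:5}

\subsection{Samplers to Be Compared}

Let $\pi$ now be the posterior of Sect.~\ref{sec:2}. A \emph{latent modification} is a sampler obtained by replacing Steps 3 and 4 with any kernel for $(\eta,\gamma)$ that preserves their conditional posterior. This kernel may depend in any way on the data and on the current $(\Lambda,\Sigma)$. The sampler of Lee and Lee is a latent modification, for every rule that computes the step size from these quantities.

We compare with two Gibbs samplers. In the \emph{plain} sampler $G_{\rm pl}$, Step 3 draws $\eta$ from its normal full conditional. In the \emph{collapsed} sampler $G_{\rm co}$, Step 3 draws $\eta$ exactly from its $t$ distribution given $(\Lambda,\Sigma,\mathbf y)$. All other steps are unchanged. We write $G^\circ_{\rm pl}$ and $G^\circ_{\rm co}$ for the idealized versions in which Step 6 draws the $k$-dimensional vector $\delta$ jointly.

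\subsection{Results}

\begin{theorem}
\label{thm:factor}
Put $\rho_*=\{k/(\nu+p+k-2)\}^{1/2}$. For every data set, every latent modification $T$ and every $f(\Lambda,\Sigma)\in L^2(\pi)$, we have $v(f,G)+\Var_\pi f\le C_G\,v(f,T)$, where
\[
\begin{array}{c|cccc}
G&G_{\rm co}&G_{\rm pl}&G^\circ_{\rm co}&G^\circ_{\rm pl}\\\hline
C_G&C(k+1,0)&C(k+1,\rho_*)&4&4/(1-\rho_*)
\end{array}
\]
\end{theorem}

Since $\rho_*^2\le k/(k+1)$, all four constants are bounded in terms of $k$ alone. The simulations of Lee and Lee use $\nu=3$ and $(p,k)=(200,10)$, $(500,15)$, $(1000,20)$. In these settings $C(k+1,0)$ lies between $58$ and $197$, while $4/(1-\rho_*)<5.2$. Thus collapsing and an optimally tuned No-U-Turn step together gain less than a factor $5.2$ over the plain sampler with a joint draw of $\delta$.

Theorem~\ref{thm:factor} also transfers lower bounds from a Gibbs sampler to all latent modifications. We apply this to the overall scale of the model. Scale directions are a familiar source of slow mixing and motivate parameter expansion \citep{lw,gd}. With $\psi_1$ the trigamma function, define
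\begin{gather*}
f_1=\log\Omega_{11},\quad V_1=\frac{\psi_1(1/2)+\psi_1(\nu/2)}n,\qquad
f_2=\frac1p\sum_{j=1}^p\log\sigma_j^2,\quad V_2=\frac{\psi_1(a_\sigma)}p,\\
B=\frac{n\nu(\nu+2)}{2(\nu+p+2)}+\frac{2pa_\sigma(a_\sigma+1)}{n+2a_\sigma+2}+5 .
\end{gather*}

\begin{theorem}
\label{thm:slow}
Suppose the parameters are drawn from the prior and the data from the model. For each $\ell\in\{1,2\}$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$ over the data,
\[
\IAT(f_\ell,T)\ge\frac{\alpha^2}{4BV_\ell}
\qquad\text{for all latent modifications }T .
\]
\end{theorem}

For fixed $\nu$ and $a_\sigma$, the quantity $B$ has order $n/p+p/n$. The bound therefore has order $p$ for $f_1$ when $p\le n$, and order $n$ for $f_2$ when $p\ge n$. It does not depend on $k$.

\section{Discussion}
\label{sec:6}

We have determined the largest reduction in asymptotic variance, for functions of the other variables, that comes from changing the update of one block when the other steps are positive. For the robust factor model with fixed $k$, it follows that tuning the No-U-Turn step cannot give an advantage over Gibbs sampling that grows without bound in $n$ or $p$. To remove the slow mode of Theorem~\ref{thm:slow}, one must change more than the update of $(\eta,\gamma)$.

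The results concern variance per iteration at stationarity. They do not bound the length of burn-in, and they do not cover tuning that keeps depending on the past of the chain. The constant $C(m,\rho)$ is sharp over all targets, but we have not shown that the constants of Theorem~\ref{thm:factor} are attained by the factor model. In particular, their growth with $k$ under the sequential update of $\delta$ may not be necessary. A natural next problem is to find the sharp constant for a given conditional independence graph.

\section*{Appendix}

We subtract the mean from $f$ throughout. If $u=(I-\beta T)^{-1}f$, then
\begin{equation}
v_\beta(f,T)=2\ip fu-\|f\|^2=\|u\|^2-\beta^2\|Tu\|^2. \label{eq:res}
\end{equation}
If $f$ lies in a finite-dimensional $T$-invariant space on which $I-T$ is invertible, Eq.~\ref{eq:res} with $\beta=1$ gives $v(f,T)$.

\subsection*{Proof of Theorem \ref{thm:bound}}

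Write $\mathcal E(h)=\sum_{i=1}^m\ip h{(I-W_i)h}$.

\begin{lemma}
\label{lem:var}
Let $T$ be as in the last sentence of Theorem~\ref{thm:bound}, and let $f\in L^2(\pi)$ have mean zero and $v(f,T)<\infty$. Then $\ip fh^2\le v(f,T)\,\mathcal E(h)$ for every $h$ with $Ph=h$.
\end{lemma}

\begin{proof}
Write $T=U_1\cdots U_r$. Put $u_{r+1}=(I-\beta T)^{-1}f$ and $u_l=U_lu_{l+1}$, and let $J$ be the set of positions of the $W_i$. For $l\in J$ we have $I-U_l^2\ge I-U_l\ge0$, and the other factors are contractions. Telescoping Eq.~\ref{eq:res} gives
\[
v_\beta(f,T)\ge\sum_{l\in J}\ip{u_{l+1}}{(I-U_l)u_{l+1}}+(1-\beta^2)\|u_1\|^2 .
\]
Also $f=\sum_{l=1}^r(I-U_l)u_{l+1}+(1-\beta)u_1$. By Eq.~\ref{eq:KP}, the terms with $l\notin J$ are orthogonal to $h$. The Cauchy--Schwarz inequality now yields
\[
\ip fh^2\le v_\beta(f,T)\Big\{\mathcal E(h)+\frac{1-\beta}{1+\beta}\|h\|^2\Big\}.
\]
Take the lower limit as $\beta\uparrow1$.
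\end{proof}

\begin{lemma}
\label{lem:wirt}
For $z\in\R^m$,
\[
q(z):=\sum_{i=1}^{m-1}(z_{i+1}-z_i)^2+(1-\rho)(z_1^2+z_m^2)\ \ge\ 4\sin^2\omega\,|z|^2,
\]
with equality at $z^*_i=\cos\{(2i-m-1)\omega\}$.
\end{lemma}

\begin{proof}
The matrix of $q$ sends $z$ to $(2z_i-z_{i-1}-z_{i+1})_{i=1}^m$, with the conventions $z_0=\rho z_1$ and $z_{m+1}=\rho z_m$. Eq.~\ref{eq:omega} is equivalent to $\cos\{(m+1)\omega\}=\rho\cos\{(m-1)\omega\}$, so the formula for $z^*$ respects these conventions. Hence $z^*$ is an eigenvector with eigenvalue $2-2\cos2\omega=4\sin^2\omega$. Its entries are positive and the off-diagonal entries of the matrix are nonpositive. By the Perron--Frobenius theorem, this eigenvalue is the smallest.
\end{proof}

We may assume that $f\ne0$ and $v(f,T)<\infty$. Fix $\beta\in(0,1)$. Put $u=u_{m+1}=(I-\beta T_0)^{-1}f$ and $u_i=W_iu_{i+1}$, so that $u=f+\beta K_0u_1$. Our test function is $h=Pu$. Since $Pf=f$, Eq.~\ref{eq:res} gives
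\begin{equation}
A:=v_\beta(f,T_0)+\|f\|^2=2\ip fh. \label{eq:A}
\end{equation}
Put $x_i=u_i-h$ for $i\le m+1$. For $i\le m$ define nonnegative numbers $e_i,z_i$ by
\[
e_i^2=\ip{u_{i+1}}{W_i(I-W_i)u_{i+1}},\qquad z_i^2=\|x_i\|^2+e_i^2 .
\]
Expanding the squares shows that
\[
z_i^2-\ip h{(I-W_i)h}=\ip{x_{i+1}}{W_ix_{i+1}}\ge0 .
\]
Therefore
\begin{equation}
\mathcal E(h)\le|z|^2. \label{eq:Ez}
\end{equation}

We next bound $q(z)$ by $A$. Let $g=Pu_1$ and $x_1^\perp=(I-P)x_1=(I-P)u_1$. Applying $P$ and $I-P$ to $u=f+\beta K_0u_1$ gives
\[
h=f+\beta g,\qquad x_{m+1}=\beta(K_0-P)x_1^\perp .
\]
In particular $\|x_{m+1}\|\le\rho\|x_1^\perp\|\le\rho z_1$. We also have
\[
\|u_{i+1}\|^2-\|u_i\|^2=\|x_{i+1}-x_i\|^2+2e_i^2,\qquad
\|\beta K_0u_1\|^2=\beta^2\|g\|^2+\|x_{m+1}\|^2 .
\]
Hence Eq.~\ref{eq:res} gives $A=A_1+A_2$, where
\begin{align*}
A_1&=\sum_{i=1}^m\big(\|x_{i+1}-x_i\|^2+2e_i^2\big)+\|x_1^\perp\|^2-\|x_{m+1}\|^2\ \ge0,\\
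A_2&=\|f\|^2+(1-\beta^2)\|g\|^2 .
\end{align*}
Since $Px_1=(1-\beta)g-f$, the Cauchy--Schwarz inequality gives $\|Px_1\|^2\le2A_2/(1+\beta)$. It follows that
\begin{align*}
\frac{2A}{1+\beta}&\ge A_1+\|Px_1\|^2\\
&=\sum_{i=1}^{m-1}\big(\|x_{i+1}-x_i\|^2+e_i^2+e_{i+1}^2\big)+z_1^2+z_m^2-2\ip{x_m}{x_{m+1}}\\
&\ge\sum_{i=1}^{m-1}(z_{i+1}-z_i)^2+z_1^2+z_m^2-2\rho z_1z_m\ \ge\ q(z).
\end{align*}
The last line uses the triangle inequality for the vectors $(x_i,e_i)\in L^2(\pi)\oplus\R$, whose norms are $z_i$.

Combining this with Eq.~\ref{eq:A}, Eq.~\ref{eq:Ez} and the two lemmas, we obtain
\[
\frac{A^2}4\le v(f,T)\,|z|^2\le v(f,T)\,\frac{2A}{1+\beta}\cdot\frac1{4\sin^2\omega}.
\]
Thus $A\le2C(m,\rho)v(f,T)/(1+\beta)$. Let $\beta\uparrow1$. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

We begin with the ball example. Identify the function $\xi\mapsto u^T\xi$ with the vector $u$, so that $f$ corresponds to $\mathbf e=(1,0,\ldots,0)$. The $L^2(\pi)$ inner product of linear functions is a multiple of the Euclidean one. The kernel $W_i$ acts as the orthogonal projection onto $d_i^\perp$, since the midpoint of the chord is the projection of $\xi$. Likewise $P$ acts as the projection onto $\R\mathbf e$, and $K$ as the reflection in $d_0^\perp$. As $d_0\perp\mathbf e$, we have $K\in\mathcal K$.

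\emph{The chain $T$.} By Eq.~\ref{eq:dirs},
\begin{equation}
\mathbf e=\sum_{i=1}^mc_id_i-d_0. \label{eq:dec}
\end{equation}
The span of $d_0,\ldots,d_m$ thus contains $\mathbf e$ and every $(0,b_i)$, so these vectors form a basis. Given $u$, put $u_{m+1}=u$, $u_i=W_iu_{i+1}$ and $u_0=Ku_1$. Then $(I-T)u$ is the sum of the increments $u_{i+1}-u_i\in\R d_i$, $0\le i\le m$. If this sum is zero, every increment is zero. In that case $u$ is orthogonal to every $d_i$, so $u=0$. Hence $I-T$ is invertible.

For $u=(I-T)^{-1}\mathbf e$, the increments must be the terms of Eq.~\ref{eq:dec}. The reflection preserves length, so Eq.~\ref{eq:res} and Pythagoras' theorem give
\begin{equation}
\IAT(f,T)=\sum_{i=1}^mc_i^2|d_i|^2. \label{eq:IT}
\end{equation}
This computation is in the spirit of \citet{gh}.

\emph{The chain $T_0$.} If $|T_0u|=|u|$, then $u\perp d_i$ for all $i\ge1$ and $u\in\R\mathbf e$. Since $s\ne0$, this forces $u=0$. So the matrix $T_0$ has norm less than one, and $\IAT(f,T_0)$ is continuous in $(s,b_1,\ldots,b_m)$. This remains true at points where all $b_i$ equal one unit vector $b$.

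At such a point the plane spanned by $\mathbf e$ and $(0,b)$ is invariant. On this plane $W_i$ projects onto $l_i=(\cos\theta_i,-b\sin\theta_i)$, where $\theta_i=\arctan s_i$. Thus $T_0$ acts there as the rank-one matrix $r\,(K_0l_1)l_m^T$, where $r=\prod_{i<m}\cos(\theta_{i+1}-\theta_i)$. Its trace is
\[
\mu=r(\cos\theta_1\cos\theta_m+\rho\sin\theta_1\sin\theta_m),
\]
and summing a geometric series gives
\[
\IAT(f,T_0)=1+\frac{2r\cos\theta_1\cos\theta_m}{1-\mu}.
\]
Take $s=tz^*$ and let $t\downarrow0$. Since $z_1^*=z_m^*$, we have $1-\mu=t^2q(z^*)/2+O(t^4)$. By Lemma~\ref{lem:wirt},
\[
\IAT(f,T_0)\sim\frac{\csc^2\omega}{t^2|z^*|^2},
\qquad\text{whereas}\qquad
\sum_{i=1}^mc_i^2|d_i|^2\sim\frac1{t^2|z^*|^2}.
\]

Fix $t$ so small that the ratio exceeds $C'$. By continuity, it still exceeds $C'$ for some rational $s$ near $tz^*$ and some rational basis $b_1,\ldots,b_m$ near $b$. For this choice Eq.~\ref{eq:IT} applies. Finally, replace $K$ by $(1-\zeta)K+\zeta P$ with a small $\zeta>0$. This kernel is reversible, and the strict inequality persists because $I-T$ is invertible on linear functions.

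\emph{Disjoint blocks.} Let $F_0=\{0\}\times\R^m$ and $F_i=\R d_i$ for $i\ge1$. These subspaces are rational. Their images $H_i$ in the torus $\mathbb T=\R^{m+1}/L\mathbb Z^{m+1}$ are therefore compact subgroups, and distinct translates of $F_i$ by $L\mathbb Z^{m+1}$ are separated by a distance proportional to $L$. Choose $L$ so large that $\mathbb B$ embeds in $\mathbb T$ and
\begin{equation}
(\xi+H_i)\cap\mathbb B=(\xi+F_i)\cap\mathbb B\qquad(\xi\in\mathbb B,\ 0\le i\le m). \label{eq:slice}
\end{equation}

The map $\Phi(w)=w_0+\cdots+w_m$ is a continuous homomorphism from $H_0\times\cdots\times H_m$ onto $\mathbb T$. A linear right inverse of the sum map $\bigoplus F_i\to\R^{m+1}$ identifies $\Phi^{-1}(\mathbb B)$ with $\mathbb B\times\ker\Phi$, and Haar measure with a multiple of the product of Lebesgue and Haar measures. Let the new target be normalized Haar measure on one connected component $Y$ of $\Phi^{-1}(\mathbb B)$. Then $\xi=\Phi(w)$ is uniform on $\mathbb B$.

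By Eq.~\ref{eq:slice}, when all blocks but $w_i$ are fixed, the allowed values of $w_i$ correspond to the points of $(\xi+F_i)\cap\mathbb B$. This set is connected, so the corresponding points $w$ all lie in $Y$. Hence the exact draw of $w_i$ moves $\xi$ as $W_i$ did, and the exact draw of $w_0$ moves $\xi$ as $P$ did. The reflection $\xi\mapsto\bar\xi$ lifts to $w_0\mapsto w_0+\bar\xi-\xi$, an involution preserving the conditional law of $w_0$. The function $f=\xi_0$ does not depend on $w_0$. Under both lifted samplers, the process $\xi$ has the same law as before, so the two asymptotic variances are unchanged.

It remains to check ergodicity. Both updates of $w_0$ are at distance less than one from $P$. A function fixed by either sampler loses no norm at any step, so it is fixed by every exact draw. It is then almost everywhere constant on each open box contained in $Y$. Since $Y$ is open and connected, it is constant. \qed

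\subsection*{Proof of Theorem \ref{thm:gauss}}

Put $W_0=P$, and let $\mathcal L$ be the space of centered linear functions. The space $N_i=(I-W_i)\mathcal L$ is spanned by the partial derivatives of $\log\pi$ in block $i$. The precision matrix is invertible, so $\mathcal L$ is the direct sum of $N_0,\ldots,N_m$. Write $f=\sum_{i=0}^mr_i$ with $r_i\in N_i$. The argument leading to Eq.~\ref{eq:IT} gives
\[
v(f,PW_1\cdots W_m)=\|r_0\|^2+D,\qquad D=\sum_{i=1}^m\|r_i\|^2 .
\]

The map $h\mapsto((I-W_i)h)_{i=0}^m$ from $\mathcal L$ to $\prod_iN_i$ is injective, hence bijective. Choose $h$ with $Ph=h$ and $(I-W_i)h=r_i$ for $i\ge1$. Then $\ip fh=\mathcal E(h)=D$, and Lemma~\ref{lem:var} gives $v(f,KW_1\cdots W_m)\ge D$. Since $f\perp r_0$,
\[
\|f\|^2+\|r_0\|^2=\|r_1+\cdots+r_m\|^2\le mD .
\]
This proves the inequality.

For sharpness, take the standard normal law on $\R^{m+1}$, and use as blocks the coordinates in the basis $d_0,\ldots,d_m$ of Eq.~\ref{eq:dirs}. Let $f=\xi_0$ and let $K$ be the reflection in $d_0^\perp$. Then $r_i=c_id_i$ for $i\ge1$, and $v(f,KW_1\cdots W_m)=D$ as in Eq.~\ref{eq:IT}. Take $s=(1,\ldots,1)$ and let all $b_i$ tend to one unit vector. The $r_i$ with $i\ge1$ then have a common nonzero limit, so the last display becomes an equality. \qed

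\subsection*{Proof of Theorem \ref{thm:factor}}

\emph{Regrouping the sweep.} Given the other variables and the data, each of the following pairs is independent: $\Lambda$ and $a$; $\Sigma$ and $\phi$; $(\eta,\gamma)$ and $(\phi,\delta)$; $a_1$ and $a_2$.

Step 7 is positive. Indeed, for a target density $\varpi$ and a centered Gaussian density $g$, the accepted moves contribute the kernel $\min\{\varpi(x),\varpi(x')\}g(x-x')$, which is a product of two positive semidefinite kernels. The rejections contribute a nonnegative multiplication operator. This applies whether $a_1,a_2$ are updated jointly or in turn, as the two separate updates commute.

Step 7 commutes with Step 1, so their product $R_1$ is positive. Steps 2 and 5 commute, and their product $R_2$ is the exact draw of $(\Sigma,\phi)$. The kernel $Q$ that replaces Steps 3 and 4 commutes with Step 5, because neither reads a variable that the other changes. Only Steps 1 and 2 change $f$. Hence the stationary sequence of values of $f$ has the same law as under
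\[
Q\,P_{\delta_1}P_{\delta_2}\cdots P_{\delta_k}\,R_1R_2,
\]
where $P_x$ denotes the exact draw of $x$. The four Gibbs samplers have the same form. We have $Q=P_{(\eta,\gamma)}$ for the collapsed ones and $Q=P_\eta P_\gamma$ for the plain ones. In the idealized versions, $P_\delta$ stands in place of $P_{\delta_1}\cdots P_{\delta_k}$.

For $G_{\rm co}$ and $G_{\rm pl}$, apply Theorem~\ref{thm:bound} to the block $(\eta,\gamma,\delta_1)$ and the $k+1$ positive kernels $P_{\delta_2},\ldots,P_{\delta_k},R_1,R_2$. For $G^\circ_{\rm co}$ and $G^\circ_{\rm pl}$, apply it to the block $(\eta,\gamma,\delta)$ and the two kernels $R_1,R_2$. By conditional independence, the collapsed samplers draw the block exactly. For the plain samplers it suffices to show that
\begin{equation}
\|P_\eta P_\gamma-P_{(\eta,\gamma)}\|^2=\|P_\eta P_\gamma P_\eta-P_{(\eta,\gamma)}\|\le\rho_*^2. \label{eq:rho}
\end{equation}

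\emph{Proof of Eq.~\ref{eq:rho}.} The equality is the identity $\|U\|^2=\|UU^*\|$. For the inequality, fix all variables other than $(\eta,\gamma)$. Put
\[
\Psi=(I+\Lambda^T\Sigma^{-1}\Lambda)^{-1},\qquad
\mu_i=\Psi\Lambda^T\Sigma^{-1}\mathbf y_i,\qquad
q_i=\mathbf y_i^T\Omega^{-1}\mathbf y_i .
\]
The two conditionals are $\eta_i\mid\gamma_i\sim\mathcal N_k(\mu_i,\Psi/\gamma_i)$ and
\[
\gamma_i\mid\eta_i\sim\Ga\Big(\frac{\nu+p+k}2,\ \frac{\nu+q_i+(\eta_i-\mu_i)^T\Psi^{-1}(\eta_i-\mu_i)}2\Big).
\]
Drawing $\eta$ and then $\gamma$ therefore sends $X_i=1/\gamma_i$ to
\[
X_i'=\frac{\nu+q_i+\chi^2_k\,X_i}{\chi^2_{\nu+p+k}},
\]
with independent chi-squared variables. The random coefficient of $X_i$ has mean $\rho_*^2$. So the transition operator $M$ of $X=(X_1,\ldots,X_n)$ multiplies Lipschitz constants for the $\ell^1$ distance by at most $\rho_*^2$.

We conclude by a standard argument (see \citealp{hsv}). The stationary law of $X$ has a finite mean because $\nu+p>2$. Thus $\ip g{M^tg}=O(\rho_*^{2t})$ for every bounded, centered Lipschitz function $g$. Since $M$ is positive, the spectral measure of such a $g$ is supported on $[0,\rho_*^2]$. These functions are dense among the centered ones, so $M$ has norm at most $\rho_*^2$ on centered functions. The bound does not depend on the fixed variables, and Eq.~\ref{eq:rho} follows. \qed

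\subsection*{Proof of Theorem \ref{thm:slow}}

\emph{A test function.} For $s\in\R$ consider the transformation
\[
(\Lambda,\Sigma,\delta_1,\eta,\gamma)\mapsto
(e^{s/2}\Lambda,\ e^s\Sigma,\ e^{-s}\delta_1,\ e^{-s/2}\eta,\ e^s\gamma).
\]
It fixes $\Lambda\eta_i$ and $\Sigma/\gamma_i$, and hence the likelihood. It adds $s$ to $f_1$ and to $f_2$. Use the coordinates $\log\sigma_j^{-2}$, $\log\delta_1$, $\log\gamma_i$, $\gamma_i^{1/2}\eta_i$ and $\tau_h^{1/2}\lambda_{jh}$, together with $\phi,\delta_2,\ldots,\delta_k,a$. In these coordinates the transformation is a translation that moves only the logarithms.

Along each line of this translation, the posterior density is proportional to $\exp(cs-c'e^{-s}-c''e^s)$ with $c',c''>0$. Its logarithmic derivative is
\[
S=\sum_{j=1}^p(b_\sigma\sigma_j^{-2}-a_\sigma)+(\delta_1-a_1)+\frac\nu2\sum_{i=1}^n(1-\gamma_i).
\]
The functions $S,f_1,f_2$ are square integrable under the prior, and so under the posterior for almost all data. Integration by parts on each line gives $\E_\pi S=0$ and $\Cov_\pi(f_\ell,S)=-1$.

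After regrouping, $G^\circ_{\rm co}$ is the product of the positive kernels $R_0=P_{(\eta,\gamma,\delta)}$, $R_1$ and $R_2$. Put $\mathcal D(\mathbf y)=\sum_{i=0}^2\ip S{(I-R_i)S}$. Apply Lemma~\ref{lem:var} with an empty block, so that every test function is allowed. Together with Theorem~\ref{thm:factor}, it shows that every latent modification with $v(f_\ell,T)<\infty$ satisfies
\begin{equation}
1\le v(f_\ell,G^\circ_{\rm co})\,\mathcal D(\mathbf y)\le4\,v(f_\ell,T)\,\mathcal D(\mathbf y). \label{eq:low}
\end{equation}

\emph{The mean of $\mathcal D$.} Expectations are now taken under the joint law of parameters and data. The $i$th term of $\mathcal D$ is at most the posterior mean of the conditional variance of $S$ given the variables that $R_i$ leaves unchanged. We use that a gamma variable $Z$ of shape $r$ has $\Var Z=\E Z^2/(r+1)$.

Under $R_0$, the $\gamma_i$ are independent gamma variables of shape $(\nu+p)/2$, and they are independent of $\delta$. Their prior second moment is $1+2/\nu$. Also $\E\Var(\delta_1\mid\Lambda,\phi,a)\le\E\Var(\delta_1\mid a_1)=\E a_1$. The mean of this term is therefore at most
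\[
\frac{n\nu(\nu+2)}{2(\nu+p+2)}+\E a_1 .
\]
Under $R_1$, only the summand $-a_1$ of $S$ varies, so the mean of this term is at most $\Var a_1$. Under $R_2$, the $\sigma_j^{-2}$ are independent gamma variables of shape $a_\sigma+n/2$, and $\E(b_\sigma\sigma_j^{-2})^2=a_\sigma(a_\sigma+1)$. This term has mean $2pa_\sigma(a_\sigma+1)/(n+2a_\sigma+2)$. Finally, $\E a_1+\Var a_1=10/3+14/9<5$. Hence $\E\mathcal D(\mathbf y)\le B$.

\emph{The posterior variances.} The mean posterior variance is at most the mean squared error of any estimator. For $f_2$, the prior mean has error $V_2$. For $f_1$, note that given $\Omega$ the variables $y_{i1}/\Omega_{11}^{1/2}$ are independent with the $t_\nu$ law. So $n^{-1}\sum_i\log y_{i1}^2$, minus a constant, is unbiased for $f_1$ with variance $V_1$. Thus $\E\Var(f_\ell\mid\mathbf y)\le V_\ell$ in both cases.

By the Cauchy--Schwarz inequality, $\{\mathcal D(\mathbf y)\Var(f_\ell\mid\mathbf y)\}^{1/2}$ has mean at most $(BV_\ell)^{1/2}$. Markov's inequality shows that $\mathcal D(\mathbf y)\Var(f_\ell\mid\mathbf y)\le BV_\ell/\alpha^2$ with probability at least $1-\alpha$. This event does not involve $T$, and on it Eq.~\ref{eq:low} gives the claim. \qed

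\end{document}
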